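\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prope}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}

\title{How Little Is Needed to Prove the Privacy Guarantee of Federated Learning with Secure Aggregation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with secure aggregation (SA), the server sees only the sum of the users' model updates. Elkordy, Zhang, Ezzeldin, Psounis and Avestimehr bounded the mutual information between this sum and a single update, in terms of the number of users and the batch size. Their proof imports two quantitative entropic central limit theorems, one proved by Edgeworth approximation and the other by stochastic calculus. In this work, we give a short proof of both cases of their theorem that assumes no limit theorem. For gradients that are independent under whitening, we show that the entropic distance of a sum from the Gaussian is controlled by the information that the sum leaks about one summand. This yields a linear recursion, and the $1/n$ rate follows by induction. For uniformly log-concave gradients, we obtain the rate from one integration-by-parts identity and the Cauchy--Schwarz inequality. Both bounds are recovered for every number of users and every batch size, and the factor $\sigma^{-4}$ in the second improves to $\sigma^{-1}$.
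\end{abstract}

\section{Introduction}

Federated learning lets many users train one model while their data stays on their devices~\cite{fedavg}. Secure aggregation also hides the individual model updates, so that the server learns only their sum~\cite{secagg}. The sum still carries information about each user. Elkordy et al.~\cite{source} measured this leakage by mutual information. For \texttt{FedSGD} with $N$ users, batch size $B$ and a gradient covariance of rank $d^*$, they showed that one round leaks at most
\[
\frac{d^*}{2}\log\frac{N}{N-1}+\frac{\text{constant}}{(N-1)B},
\]
provided that the gradient is either independent under whitening (Case 1) or uniformly log-concave (Case 2).

The first term is the exact leakage for Gaussian gradients. The difficulty lies in the second, which comes from showing that a sum of $n$ gradients has the entropy of a Gaussian up to $\mathcal{O}(1/n)$. In~\cite{source}, this fact is taken from Bobkov, Chistyakov and G\"otze~\cite{bcg14} in Case 1 and from Eldan, Mikulincer and Zhai~\cite{emz} in Case 2. A recent theorem of Maitre~\cite{maitre} can replace the second reference. To our knowledge, the first has had no replacement that avoids Edgeworth approximation. We therefore ask:
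\begin{center}
\emph{Can the leakage bound be proved directly, from textbook facts alone?}
\end{center}

\noindent\textbf{Contributions.}
We give such a proof. In Case 1, let $S_n$ be a sum of $n$ IID scalar variables $X_i$, and let $D_n$ be its entropy deficit relative to a Gaussian. Three short lemmas show that
\[
D_n\le A\Big(I(X_n;S_n)+\frac1{n-1}\Big)
\]
for a constant $A$. Since $I(X_n;S_n)=D_{n-1}-D_n+\frac12\log\frac n{n-1}$, this is a recursion for $D_n$, and it gives $D_n=\mathcal{O}(1/n)$. The argument needs no Edgeworth expansion, local limit theorem, Fisher information or entropy power inequality. In Case 2, we follow the Fisher information route of~\cite{jb,maitre}, but replace its projection argument by a single identity.

\section{Preliminaries}

We first recall the learning model, and then list the standard facts that the proof uses.

\subsection{Federated Learning with Secure Aggregation}

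In round $t$ of \texttt{FedSGD}, each user $i\in[N]$ receives the global model $\theta^{(t)}\in\R^d$, draws a batch $\mathcal{B}_i^{(t)}$ of size $B$, and computes the average gradient
\[
\mathbf{x}_i^{(t)}=\frac1B\sum_{b\in\mathcal{B}_i^{(t)}}g_i(\theta^{(t)},b).
\]
Under SA, an honest-but-curious server observes only $\sum_i\mathbf{x}_i^{(t)}$. The leakage in round $t$ is
\begin{equation}\label{eq:leak}
I_{\rm priv}^{(t)}=\max_{i\in[N]}I\bigg(\mathbf{x}_i^{(t)};\sum_{j=1}^N\mathbf{x}_j^{(t)}\,\bigg|\,\Big\{\sum_{j=1}^N\mathbf{x}_j^{(k)}\Big\}_{k\in[t-1]}\bigg).
\end{equation}
As in~\cite{source}, all distributions and constants are conditional on the earlier aggregates. We fix their value throughout. If the constants vary with that value, the bounds are to be averaged over it.

\subsection{Notation and Standard Facts}

Logarithms are natural, $\log^+=\max(\log,0)$, and $h$ is differential entropy. For densities $p$ and $q$, we write
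\[
\Ent(p\|q)=\int p\log\frac pq,\qquad \Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
The inequality $-\log r\ge2(1-\sqrt r)$ gives $\Hel^2\le\Ent$. By the \emph{association inequality} we mean the fact that two nondecreasing functions of one real random variable have nonnegative covariance.

A random vector is \emph{isotropic} if it has zero mean and identity covariance. For IID copies $X_1,X_2,\dots$ of an isotropic vector $X\in\R^{d^*}$ with finite entropy, we put
\begin{equation}\label{eq:Dn}
S_n=X_1+\dots+X_n,\qquad D_n=\frac{d^*}2\log(2\pi en)-h(S_n).
\end{equation}
Then $0\le D_n<\infty$, because the Gaussian maximizes entropy and $h(S_n)\ge h(X)$.

Case 2 uses two classical properties. The \emph{score} of a vector $Y$ with smooth positive density $p$ is $\rho=-\nabla\log p$. For isotropic $Y$, we write $J(Y)=\E|Y-\rho(Y)|^2$.

\begin{prope}[Poincar\'e inequality~\cite{bl}]\label{p:poincare}
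If $X$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq\sigma\mathbf{I}$, $\sigma>0$, then $\Var\,u(X)\le\sigma^{-1}\E|\nabla u(X)|^2$ for every $C^1$ function $u$ with $\E u(X)^2<\infty$.
\end{prope}

\begin{prope}[de Bruijn's identity~\cite{barron,cs}]\label{p:debruijn}
If $Z$ is isotropic with finite entropy and $G$ is an independent standard Gaussian vector, then
\[
h(G)-h(Z)=\int_0^\infty J\big(e^{-s}Z+\sqrt{1-e^{-2s}}\,G\big)\,ds .
\]
\end{prope}

\section{Privacy Guarantees from Elementary Estimates}

\subsection{Main Results}

The two definitions and the assumption below are those of~\cite{source}. The \emph{whitening} of a vector $\mathbf{v}$ with mean $\mu_v$ and non-singular covariance $\mathbf{K}_v$ is $\mathbf{K}_v^{-1/2}(\mathbf{v}-\mu_v)$.

\begin{defin}[Independent under whitening]
A random vector is independent under whitening if its whitening has independent coordinates.
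\end{defin}

\begin{defin}[Uniformly $\sigma$-log concave]\label{def:lc}
For $\sigma>0$, a random vector $\mathbf{v}$ is uniformly $\sigma$-log concave if $\mathbf{K}_v\succeq\sigma\mathbf{I}$ and its density is $e^{-\phi}$ with $\nabla^2\phi\succeq\mathbf{I}$.
\end{defin}

\begin{assump}[IID gradients]\label{as:iid}
Given the earlier aggregates, the $NB$ gradients $g_i(\theta^{(t)},b)$ of round $t$ are IID copies of a random vector $g$ with finite covariance.
\end{assump}

The following is the main theorem of~\cite{source}. We prove it in Appendix~\ref{app:main}.

\begin{thm}[Single Round Leakage]\label{thm:main}
Let $d^*$ be the rank of the covariance of $g$. Let $\bar g$ be a $d^*$-dimensional subvector of $g$ with non-singular covariance $\Sigma_{\bar g}$ and finite differential entropy. Under Assumption~\ref{as:iid}, the following hold for all $N\ge2$ and $B\ge1$.

\noindent\textbf{Case 1.} If $\bar g$ is independent under whitening and has finite fourth moments, then there is $C_{0,\bar g}>0$, depending only on the law of $\bar g$, such that
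\begin{equation}\label{eq:case1}
I_{\rm priv}^{(t)}\le\frac{C_{0,\bar g}\,d^*}{(N-1)B}+\frac{d^*}2\log\frac N{N-1}.
\end{equation}
\textbf{Case 2.} If $\bar g$ is uniformly $\sigma$-log concave, before or after whitening, then
\begin{equation}\label{eq:case2}
I_{\rm priv}^{(t)}\le\frac{d^*C_{1,\bar g}-C_{2,\bar g}}{(N-1)B\sigma^4}+\frac{d^*}2\log\frac N{N-1},
\end{equation}
where $C_{1,\bar g}=2(1+\sigma+\log(2\pi)-\log\sigma)$ and $C_{2,\bar g}=4\big(h(\bar g)-\frac12\log\det\Sigma_{\bar g}\big)$. Moreover, $\sigma\le1$, and \eqref{eq:case2} remains true with $\sigma$ in place of $\sigma^4$.
\end{thm}

\begin{remark}[Why finite entropy?]\label{rem:entropy}
Finite entropy is automatic in Case 2. In Case 1 it is implicit in~\cite{source}, whose proof subtracts differential entropies and applies a theorem of~\cite{bcg14} that requires it. We state it because it cannot be omitted. The bound \eqref{eq:case1} fails for some discrete gradients, and it fails for every gradient that has a density with entropy $-\infty$ (see Appendix~\ref{app:remarks}).
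\end{remark}

Theorem~\ref{thm:main} reduces to two estimates on $D_n$, which we prove in Appendix~\ref{app:clt}.

\begin{thm}[Entropy Deficit of a Sum]\label{thm:clt}
Let $X\in\R^{d^*}$ be isotropic with finite entropy.

\noindent\textbf{Case 1.} If $d^*=1$ and $\E X^4<\infty$, then there is $C>0$ such that $D_n\le C/n$ for all $n\ge1$.

\noindent\textbf{Case 2.} If $X$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq\sigma\mathbf{I}$, $\sigma>0$, then for all $n\ge2$,
\[
D_n\le\Big(\frac1\sigma-1\Big)\frac{d^*+2D_1}{n-1}.
\]
\end{thm}

\begin{remark}[Size of the constant]\label{rem:const}
Case 1 of Theorem~\ref{thm:clt} is due to Bobkov, Chistyakov and G\"otze, who obtain $C\le e^{c(1+D_1)}\E X^4$ with an absolute constant $c$~\cite{bcg14}. Our proof gives a constant of the same form (see Appendix~\ref{app:remarks}). The constant $C_{0,\bar g}$ is the average of these constants over the coordinates of the whitened gradient, so it hides no further dependence on $d^*$.
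\end{remark}

\subsection{Idea of the Proof}

In Case 1, we compare the density $p_n$ of $S_n$ with its zero-bias density $q_n$. This is the density of the same sum after one summand has been replaced. We prove that, up to constant factors and an additive $\mathcal{O}(1/n)$,
\[
D_n\ \le\ \Ent(p_n\|q_n)\ \lesssim\ \Hel^2(p_n,q_n)\ \lesssim\ I(X_n;S_n).
\]
The first step is Jensen's inequality. The second holds because $q_n/p_n$ is rarely small. The third says that a sum which reveals little about one summand changes little when that summand is replaced. Only the third step uses the fourth moment.

In Case 2, we consider the difference between the score of a smoothed sum and the Gaussian score. We exhibit $\binom n2$ orthogonal random vectors, one for each pair of summands, whose inner products with this difference all equal its squared norm. This forces the norm to be small.

\section{Related Work}

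\noindent\textbf{Entropic Limit Theorems under Moment Conditions.}
Barron~\cite{barron} proved that $D_n\to0$. The $1/n$ rate under a finite fourth moment is due to Bobkov, Chistyakov and G\"otze~\cite{bcg13,bcg14}. The proof in~\cite{bcg14} decomposes each density at a quantile, regroups the summands, and replaces the density of the sum by a modified one. It then compares the modified characteristic function and its derivatives with an Edgeworth approximation. Our proof has none of these steps. Those papers also prove more than is needed here, namely asymptotic expansions and bounds for non-identical summands.

\medskip\noindent\textbf{Log-Concavity and Poincar\'e Inequalities.}
In dimension one, Artstein, Ball, Barthe and Naor~\cite{abbn} and Johnson and Barron~\cite{jb} obtained the $1/n$ rate under a Poincar\'e inequality. That hypothesis forces exponential tails, so it does not cover Case 1. The bound used for Case 2 in~\cite{source} was proved in~\cite{emz} through a martingale embedding and Girsanov's theorem. Deng, Wang and Xu~\cite{dwx} extended the method of~\cite{jb} to vectors, losing a factor of the dimension. Maitre~\cite{maitre} removed this factor and showed that $D_n\le2RD_1/(n-1+2R)$, where $R$ is the Poincar\'e constant. This implies Case 2, including the improvement from $\sigma^4$ to $\sigma$, and it is the simplest earlier route that we know.

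Our Case 2 shares with~\cite{jb,maitre} the use of the score of a second summand and of de Bruijn's identity. It also relies on the symmetry of the Jacobian of a score, which is a key step in~\cite{maitre}. It dispenses with the projection onto additive functions, the martingale decomposition, the conditional Bessel inequality and the diagonalization of the Fisher information matrix used there. The price is the additive term $d^*$ in Theorem~\ref{thm:clt}, which \eqref{eq:case2} allows.

\medskip\noindent\textbf{Stein's Method and Other Borrowed Ideas.}
The zero-bias transformation and its replacement property are due to Goldstein and Reinert~\cite{gr}. Yao and Liu~\cite{yl} combined it with a local limit theorem to bound the symmetrized relative entropy under stronger hypotheses. The matrix field in Case 2 comes from the Stein kernel of Courtade, Fathi and Pananjady~\cite{cfp}, with the directional bound observed by Fang and Koike~\cite{fk}; we include its short construction. Representations of scores through Stein kernels appear in Nourdin, Peccati and Swan~\cite{nps}. Lemma~\ref{lem:zero} uses the monotone coupling with a Gaussian, as does Talagrand's transportation inequality~\cite{talagrand}. The principle behind Lemma~\ref{lem:shift}, that entropy increments control the effect of shifting a random walk, is familiar from random walks on graphs and groups~\cite{bdky,ozawa}. To our knowledge, Lemma~\ref{lem:zero} and the resulting recursion are new.

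\section{Further Discussion and Conclusions}

We proved both single round leakage bounds of~\cite{source} without importing a limit theorem. In Case 1, the usual deduction is also run in reverse. The entropy deficit bounds the leakage, the leakage of one summand bounds the entropy deficit, and the two relations together give the rate.

\medskip\noindent\textbf{Can the argument handle heterogeneous users?}
Both cases use the symmetry of the summands, so the proof as written needs Assumption~\ref{as:iid}. The theorem of~\cite{bcg14} also covers independent summands with different laws. We do not know whether the recursion has an equally short analogue in that setting.

\appendix

\section{Proof of Theorem 1}\label{app:main}

Let $X$ be the whitening of $\bar g$, and put $n=(N-1)B$. Since $\Sigma_{\bar g}$ has the same rank as the covariance of $g$, the vector $g$ is almost surely an injective affine function of $X$. Number the $NB$ gradients so that those of the target user come last. That user's update and the aggregate are then injective affine functions of $S_{NB}-S_n$ and $S_{NB}$, respectively. Hence
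\begin{equation}\label{eq:reduction}
I_{\rm priv}^{(t)}=I(S_{NB}-S_n;S_{NB})\overset{(a)}{=}h(S_{NB})-h(S_n)\overset{(b)}{\le}D_n+\frac{d^*}2\log\frac N{N-1},
\end{equation}
where: $(a)$ holds because $S_n$ is independent of $S_{NB}-S_n$; $(b)$ uses \eqref{eq:Dn} and $D_{NB}\ge0$.

\medskip\noindent\textbf{Case 1.}
The coordinates of $X$ are independent, and each has finite entropy and a finite fourth moment. Thus $D_n$ is the sum of the $d^*$ coordinate deficits. Applying Case 1 of Theorem~\ref{thm:clt} to each coordinate gives $D_n\le C_{0,\bar g}d^*/n$, where $C_{0,\bar g}$ is the average of the $d^*$ constants. With \eqref{eq:reduction}, this proves \eqref{eq:case1}.

\medskip\noindent\textbf{Case 2.}
Write the density of $X$ as $e^{-\phi}$. If Definition~\ref{def:lc} holds for $\bar g$, a change of variables gives $\nabla^2\phi\succeq\Sigma_{\bar g}\succeq\sigma\mathbf{I}$. If it holds for $X$, then $\nabla^2\phi\succeq\mathbf{I}\succeq\sigma\mathbf{I}$. We use only $\nabla^2\phi\succeq\sigma\mathbf{I}$. Property~\ref{p:poincare} with a linear function gives $\sigma\le1$. Case 2 of Theorem~\ref{thm:clt} and $1/(n-1)\le2/n$ give
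\[
D_n\le\frac{2d^*+4D_1}{\sigma n}
\]
for $n\ge2$, and this bound is trivial for $n=1$. Finally, $C_{2,\bar g}=4h(X)=2d^*\log(2\pi e)-4D_1$, so
\[
d^*C_{1,\bar g}-C_{2,\bar g}=2d^*(\sigma-\log\sigma)+4D_1\ge2d^*+4D_1 .
\]
With \eqref{eq:reduction}, this proves \eqref{eq:case2} with $\sigma$ in place of $\sigma^4$, and therefore also as stated. \qed

\section{Proof of Theorem 2}\label{app:clt}

\subsection{Upper Bound on \texorpdfstring{$D_n$}{Dn} for Case 1}

Let $p$ and $p_n$ be the densities of $X$ and $S_n$, and let $n\ge2$. Define the zero-bias densities
\[
q(x)=\E[X\one\{X>x\}],\qquad q_n(x)=\frac1n\E[S_n\one\{S_n>x\}].
\]
Since $\E X=0$, we have $q(x)=\E[X(\one\{X>x\}-\one\{0>x\})]$, and the variable inside this expectation is nonnegative. Integrating in $x$ shows that $q$ is a probability density with second moment $\E X^4/3$. By symmetry of the summands, $q_n(x)=\E[X_n\one\{X_n>x-S_{n-1}\}]$. Thus
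\begin{equation}\label{eq:replace}
p_n=p*p_{n-1},\qquad q_n=q*p_{n-1}.
\end{equation}

\begin{lemma}\label{lem:zero}
$D_n\le\Ent(p_n\|q_n)$.
\end{lemma}

\begin{proof}
Let $F_n$ be the distribution function of $S_n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $Y=\Phi^{-1}(F_n(S_n))$ is standard normal. Put
\[
\ell(y)=n^{-1/2}\,\E[S_n\one\{Y>y\}].
\]
If $F_n(x)=\Phi(y)$, the events $\{Y>y\}\subseteq\{S_n>x\}$ have equal probability, so $\ell(y)=\sqrt n\,q_n(x)$. Hence $\ell\ge0$, and $\ell(Y)=\sqrt n\,q_n(S_n)$ almost surely. Subtracting $\one\{0>y\}$ as above, Fubini's theorem and Cauchy--Schwarz give $\int\ell=n^{-1/2}\E[S_nY]\le1$. By Jensen's inequality,
\[
D_n-\Ent(p_n\|q_n)=\frac12\log(2\pi en)+\E\log q_n(S_n)=\E\log\frac{\ell(Y)}{\varphi(Y)}\le\log\int\ell\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hel}
On $\{p>0\}$, let $w=\min(1,q/p)$. Put $m=\E w(X)$ and $L=-\E\log w(X)$. Then $L<\infty$, $m>0$, and
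\[
\Ent(p_n\|q_n)\le\Big(1+\frac4{\sqrt m}\Big)\Hel^2(p_n,q_n)+\frac{4L}{m(n-1)}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $X$. We have $q(x)=\E[X^+\one\{X>x\}]$ for $x\ge0$, and $q(x)=\E[X^-\one\{X\le x\}]$ for $x<0$. Since $\E X^+=\E X^-=\frac12\E|X|$, the association inequality gives
\begin{equation}\label{eq:qlower}
q(x)\ge\tfrac12\E|X|\cdot\min\{F(x),1-F(x)\}.
\end{equation}
As $F(X)$ is uniform, $\log^+(1/q(X))$ is integrable. So is $\log^+p(X)$, because $h(X)$ is finite. Hence $L<\infty$, and in particular $m>0$.

Put $c=m/4$. For every $r>0$,
\begin{equation}\label{eq:pointwise}
-\log r\le2(1-\sqrt r)+\frac2{\sqrt c}(1-\sqrt r)^2+\log^+\frac cr .
\end{equation}
For $r\ge c$, this follows from $-\log r\le2(r^{-1/2}-1)=2(1-\sqrt r)+2(1-\sqrt r)^2/\sqrt r$. For $r<c$, it follows from the case $r=c$, since the first two terms on the right decrease on $(0,1]$.

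We apply \eqref{eq:pointwise} to $r=q_n(S_n)/p_n(S_n)$ and take expectations. The left side gives $\Ent(p_n\|q_n)$. Also $2\E(1-\sqrt r)=\Hel^2(p_n,q_n)$ and $\E(1-\sqrt r)^2\le\Hel^2(p_n,q_n)$. It remains to bound the last term.

Let $w_i=w(X_i)$ and $\bar w=\frac1n\sum_{i\le n}w_i$. By \eqref{eq:replace} and $q\ge wp$, we have $r\ge\E[w_n\mid S_n]=\E[\bar w\mid S_n]>0$. Therefore
\begin{align*}
\E\log^+\frac cr
&\overset{(a)}{\le}\E\log^+\frac c{\bar w}
\overset{(b)}{\le}\E\Big[\one\{\bar w<c\}\log\frac1{w_n}\Big]\\
&\overset{(c)}{\le}L\cdot\Prob\Big(\sum_{i<n}w_i<\frac{(n-1)m}2\Big)
\overset{(d)}{\le}\frac{4L}{m(n-1)},
\end{align*}
where: $(a)$ is Jensen's inequality for the convex nonincreasing function $\log^+(c/\cdot)$; $(b)$ uses $\log(c/\bar w)\le\frac1n\sum_i\log(1/w_i)$ and symmetry; $(c)$ uses $nc\le(n-1)m/2$ and independence; $(d)$ is Chebyshev's inequality with $\Var\,w_i\le m$.
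\end{proof}

\begin{lemma}\label{lem:shift}
There is $\kappa<\infty$, depending only on the law of $X$, such that $\Hel^2(p_n,q_n)\le2\kappa\,I(X_n;S_n)$.
\end{lemma}

\begin{proof}
Let $X,X',X^*$ be independent with densities $p,p,q$. There is $\kappa<\infty$ such that
\begin{equation}\label{eq:kappa}
\E[1-\cos\xi(X-X^*)]\le\kappa\,\E[1-\cos\xi(X-X')]\qquad\text{for all }\xi\in\R .
\end{equation}
Indeed, the left side is at most $2\min(1,\xi^2)\E X^4$, because $\E(X-X^*)^2=1+\E X^4/3$. The expectation on the right is continuous and positive for $\xi\ne0$. It is asymptotic to $\xi^2$ at $0$, and it tends to $1$ at infinity by the Riemann--Lebesgue lemma.

Let $u_x=\sqrt{p_{n-1}(\cdot-x)}\in L^2(\R)$. By \eqref{eq:replace}, $p_n=\E u_X^2$ and $q_n=\E u_{X^*}^2$. By Plancherel's theorem, with the unitary Fourier transform,
\begin{equation}\label{eq:plancherel}
\|u_x-u_y\|^2=2\int\big(1-\cos\xi(x-y)\big)\,|\widehat{u}_0(\xi)|^2\,d\xi .
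\end{equation}
Hence
\begin{align*}
\Hel^2(p_n,q_n)
&\overset{(a)}{\le}\E\|u_X-u_{X^*}\|^2
\overset{(b)}{\le}\kappa\,\E\|u_X-u_{X'}\|^2\\
&\overset{(c)}{\le}2\kappa\,\E\|u_X-\sqrt{p_n}\|^2
\overset{(d)}{\le}2\kappa\,\E\,\Ent(u_X^2\|p_n)=2\kappa\,I(X_n;S_n),
\end{align*}
where: $(a)$ applies $(\sqrt{\E U^2}-\sqrt{\E V^2})^2\le\E(U-V)^2$ at each point of $\R$; $(b)$ combines \eqref{eq:kappa} and \eqref{eq:plancherel}; $(c)$ holds because $\E\|u_X-u_{X'}\|^2=2\min_v\E\|u_X-v\|^2$; $(d)$ is $\Hel^2\le\Ent$. The last equality holds because $u_x^2$ is the density of $S_n$ given $X_n=x$.
\end{proof}

We now combine the three lemmas. With $A=\max\{2\kappa(1+4/\sqrt m),\,4L/m\}$, they give
\[
D_n\le A\Big(I(X_n;S_n)+\frac1{n-1}\Big).
\]
By \eqref{eq:Dn}, $I(X_n;S_n)=h(S_n)-h(S_{n-1})\le D_{n-1}-D_n+\frac1{2(n-1)}$. Therefore
\begin{equation}\label{eq:recursion}
(A+1)D_n\le AD_{n-1}+\frac{3A}{2(n-1)}.
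\end{equation}
Let
\begin{equation}\label{eq:C}
C=\max\Big\{3A,\ \max_{1\le k\le2A+2}kD_k\Big\}.
\end{equation}
Then $D_n\le C/n$ for $n\le2A+2$. For larger $n$, induction and \eqref{eq:recursion} give
\[
D_n\le\Big(1-\frac1{2A+2}\Big)\frac C{n-1}\le\Big(1-\frac1n\Big)\frac C{n-1}=\frac Cn .
\]
This proves Case 1. \qed

\subsection{Upper Bound on \texorpdfstring{$D_n$}{Dn} for Case 2}

Fix $s>0$. Let $Y=e^{-s}X+\sqrt{1-e^{-2s}}\,G$, where $G$ is an independent standard Gaussian vector. Let $T=Y_1+\dots+Y_n$ be a sum of $n\ge2$ IID copies of $Y$, and let $\rho$ and $\rho_T$ be the scores of $Y$ and $T$. We bound $J(T/\sqrt n)$ in terms of $J(Y)$, and then integrate over $s$.

\medskip\noindent\textbf{Regularity.}
Call a $C^1$ function \emph{tame} if it and its first derivatives grow at most polynomially. Both scores are tame. To see this, note that $Y$ and $T$ each have the form $W+aG$ with $a>0$. The first and second derivatives of such a density at $y$, divided by the density, are at most a constant times
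\[
1+\frac{\E\big[|y-W|^2e^{-|y-W|^2/2a^2}\big]}{\E\big[e^{-|y-W|^2/2a^2}\big]}\le1+\E|y-W|^2,
\]
by the association inequality. All moments of $Y$ are finite, so integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\rho(Y)u(Y)]=\E\nabla u(Y)\qquad\text{for tame }u,
\end{equation}
and likewise for $T$. In particular, $\E\rho(Y)=0$ and $\E|\rho(Y)|^2=d^*+J(Y)$.

\medskip\noindent\textbf{A Stein kernel.}
Split the variance by conditioning on $X$, and apply Property~\ref{p:poincare} to $G$ and to $X$. For tame $u$, this gives
\[
\Var\,u(Y)\le R\,\E|\nabla u(Y)|^2,\qquad R=(1-e^{-2s})+\frac{e^{-2s}}\sigma .
\]
So for $v\in\R^{d^*}$, the linear functional $\nabla u\mapsto\E[(v\cdot Y)u(Y)]$ is well defined and has norm at most $\sqrt R\,|v|$ in $L^2$ of the law of $Y$. Let $\tau_v$ be its Riesz representative in the closure of these gradients. Then $\tau_v$ is linear in $v$ and $\E|\tau_v(Y)|^2\le R|v|^2$. Linear functions $u$ show that $\E\tau_v(Y)=v$. Define the matrix $M(y)$ by $M(y)v=\tau_v(y)-v$. Then
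\begin{equation}\label{eq:M}
\E M(Y)=0,\qquad \E|M(Y)v|^2\le(R-1)|v|^2,
\end{equation}
and, by \eqref{eq:ibp},
\begin{equation}\label{eq:stein}
\E\big[v\cdot(Y-\rho(Y))\,u(Y)\big]=\E[M(Y)v\cdot\nabla u(Y)]\qquad\text{for tame }u .
\end{equation}

\medskip\noindent\textbf{The main identity.}
Let $f(y)=y/n-\rho_T(y)$, so that $J(T/\sqrt n)=n\,\E|f(T)|^2$. With $e_k$ denoting the standard basis vectors,
\begin{align}
\E|f(T)|^2
&\overset{(a)}{=}\E\big[f(T)\cdot(Y_1-\rho(Y_1))\big]
\overset{(b)}{=}\sum_k\E\big[M(Y_1)e_k\cdot\nabla f_k(T)\big]\nonumber\\
&\overset{(c)}{=}\sum_k\E\big[M(Y_1)e_k\cdot\partial_kf(T)\big]
\overset{(d)}{=}\E\big[f(T)\cdot M(Y_1)\rho(Y_2)\big],\label{eq:identity}
\end{align}
where: $(a)$ holds because $\E[Y_1\mid T]=T/n$, and because $\E[f(T)\cdot\rho_T(T)]$ and $\E[f(T)\cdot\rho(Y_1)]$ both equal $\E\operatorname{div}f(T)$; $(b)$ is \eqref{eq:stein} in the variable $Y_1$; $(c)$ holds because $f$ is a gradient; $(d)$ is \eqref{eq:ibp} in the variable $Y_2$.

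For $i<j$, put $V_{ij}=M(Y_i)\rho(Y_j)$. These $\binom n2$ vectors are orthogonal in $L^2$. Indeed, for two different pairs some index occurs only once, and the factor with that index has mean zero. By \eqref{eq:M} and independence, $\E|V_{ij}|^2\le(R-1)(d^*+J(Y))$. By symmetry, \eqref{eq:identity} holds with any $V_{ij}$ in place of $V_{12}$, and hence with their average $\bar V$. Cauchy--Schwarz then gives $\E|f(T)|^2\le\E|\bar V|^2$, so
\[
J(T/\sqrt n)\le\frac{n}{\binom n2}(R-1)\big(d^*+J(Y)\big)=\frac2{n-1}\Big(\frac1\sigma-1\Big)e^{-2s}\big(d^*+J(Y)\big).
\]

The vector $T/\sqrt n$ has the law of $e^{-s}S_n/\sqrt n+\sqrt{1-e^{-2s}}\,G$. We integrate over $s>0$, use $e^{-2s}J(Y)\le J(Y)$, and apply Property~\ref{p:debruijn} to $S_n/\sqrt n$ and to $X$. This gives
\[
D_n\le\frac2{n-1}\Big(\frac1\sigma-1\Big)\Big(\frac{d^*}2+D_1\Big),
\]
which proves Case 2. \qed

\section{Proofs of Remarks 1 and 2}\label{app:remarks}

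Nothing in this appendix is used in the proofs of Theorems~\ref{thm:main} and~\ref{thm:clt}.

\medskip\noindent\textbf{Remark~\ref{rem:entropy}.}
Let $g$ be uniform on $\{0,1,\sqrt2\}$. Then $d^*=1$, and all hypotheses of Case 1 other than finite differential entropy hold. A sum of such values determines how many terms equal $1$ and how many equal $\sqrt2$. So the leakage is the mutual information between the two-dimensional count vector of one user and that of all users. As $B\to\infty$, the normalized counts converge jointly in law to $(G_1,G_1+\dots+G_N)$, with IID non-degenerate Gaussian vectors $G_i\in\R^2$. Mutual information is lower semicontinuous under weak convergence, so $\liminf_{B}I_{\rm priv}^{(t)}\ge\log\frac N{N-1}$. The right side of \eqref{eq:case1} tends to half of this value.

Next, let the whitened gradient $X$ have a density $p$ with $h(X)=-\infty$, and take $N=2$, $B=1$. Choose $\lambda$ so that the event $\mathcal{E}=\{p(X_1)\le\lambda\}$ has positive probability. Given $\mathcal{E}$, the sum $S_2$ has a bounded density and finite covariance, and hence finite entropy. Since $\mathcal{E}$ is determined by $X_1$,
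\[
I(X_1;S_2)\ge\Prob(\mathcal{E})\,I(X_1;S_2\mid\mathcal{E})=\Prob(\mathcal{E})\big(h(S_2\mid\mathcal{E})-h(X_2)\big)=\infty .
\]

\medskip\noindent\textbf{Remark~\ref{rem:const}.}
Let $\gamma$ be the standard Gaussian measure on $\R$, and put $\varepsilon=e^{-2D_1}/8$. For a Borel set $U$, data processing gives $D_1\ge\Prob(X\in U)\log(1/\gamma(U))-\log2$. Hence $\gamma(U)\le2\varepsilon$ implies $\Prob(X\in U)\le\frac12$. We use this twice.

First, $U=[-\varepsilon,\varepsilon]$ gives $\E|X|\ge\varepsilon/2$. Also $\E\log^+p(X)\le\E\log^+(p(X)/\varphi(X))\le D_1+1$. By \eqref{eq:qlower}, $L=\mathcal{O}(1+D_1)$, and Jensen's inequality gives $m\ge e^{-L}$.

Second, fix $\xi\ne0$ and $x'\in\R$. Let $U$ consist of the points within distance $\eta=\varepsilon\min(1,1/|\xi|)$ of $x'+(2\pi/\xi)\mathbb{Z}$. Since $\varphi$ is unimodal, $\gamma(U)\le2\eta\,(\varphi(0)+|\xi|/2\pi)\le2\varepsilon$. Outside $U$, we have $1-\cos\xi(x-x')\ge2\pi^{-2}\varepsilon^2\min(1,\xi^2)$. Averaging over $x'$ gives
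\[
\E[1-\cos\xi(X-X')]\ge\pi^{-2}\varepsilon^2\min(1,\xi^2),
\]
so \eqref{eq:kappa} holds with $\kappa=2\pi^2\varepsilon^{-2}\E X^4$.

Thus $A\le e^{\mathcal{O}(1+D_1)}\E X^4$. The entropy power inequality~\cite{ct}, in the form $e^{2h(S_k)}\ge ke^{2h(X)}$, gives $D_k\le D_1$. By \eqref{eq:C}, $C\le e^{\mathcal{O}(1+D_1)}\E X^4$ as well.

\end{document}
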